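# A Finite de Finetti Theorem for Minimax Risks under Stable Losses, with Sharp Rate n/N

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finitary analysis regards $n$ observations as drawn without replacement from $N$ units. Its classical counterpart regards them as independent draws from the empirical distribution of those units. On a general sample space, the two laws are uniformly close only when $n=o(\sqrt N)$. This paper shows that minimax risks are free of this restriction if the loss is *stable*, that is, 1-Lipschitz in the empirical distribution for the total variation distance. For every stable loss, on every sample space, the two minimax risks differ by at most $4n/N$. The largest possible difference is $(\mathrm e+o(1))\,n/N$ when $n\to\infty$, $n/N\to0$ and the space has at least $N$ points. No such bound holds for the Bayes risks of an arbitrary prior. However, the Bayes risks agree within $6\sqrt{n/N}$, for all stable losses at once, after a suitable blind overwriting of an expected fraction at most $\sqrt{n/N}$ of the units. The upper bounds come from an exact identity, in which a few added copies of the units cancel the negative correlation of the hypergeometric urn.

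**Keywords and phrases.** de Finetti's theorem, finitary Bayesian inference, finite exchangeability, hypergeometric distribution, minimax risk, Pólya urn, sampling without replacement, species sampling.

## 1 Introduction

Populations are usually finite, while statistical theory usually assumes conditionally independent observations. In practice the discrepancy is ignored whenever the sampling fraction $n/N$ is small. The finite form of de Finetti's theorem justifies much less. Diaconis and Freedman (1980) bound the total variation distance between sampling with and without replacement by $n(n-1)/(2N)$, and this order is optimal. Once $n$ is well above $\sqrt N$, independent draws meet some unit twice. If the identities of the units are recorded, such repetitions can be discarded (Raj and Khamis, 1958). If only their values are recorded, a repetition cannot be told from a tie between two different units.

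Bassetti and Bissiri (2007) develop Bayesian inference for finite exchangeable sequences. They introduce hypergeometric laws that allow negative correlation, and set them beside the laws generated by Pólya urns. They close by asking when finitary inferences can be approximated by classical ones, and note that the Diaconis–Freedman bound does not settle the matter.

Existing answers involve the size of the sample space or a particular problem. On $k$ points, the entropy bound of Stam (1978) gives a total variation error of order $\sqrt k\,n/N$ for $n\le N/2$; see Johnson et al. (2024) for refinements. On general spaces the optimal entropy bound is again of order $n^2/N$ (Gavalakis et al., 2024). Bassetti (2011) compares posterior distributions for infinitely extendible sequences, with bounds that depend on the dimension. Ouimet (2022) bounds Le Cam distances for hypergeometric experiments with $k+1$ classes when $N\ge n^3/k^2$. For the estimation of the number of species, the sampling schemes are compared by Raskhodnikova et al. (2009) and Wu and Yang (2018).

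We consider all losses that change by at most $1/N$ when one unit is altered. Our aims are (a) to prove that the finitary and classical minimax risks then differ by $O(n/N)$, whatever the sample space, (b) to find the optimal constant for small sampling fractions, and (c) to determine how much a prior must be blindly perturbed for the Bayes risks to agree as well. The proofs are collected in the Appendix.

## 2 Finitary and Classical Decision Problems

Let $\mathbb X$ be a Polish space, let $1\le n\le N$, and write $[N]=\{1,\dots,N\}$. A *population* is a vector $x\in\mathbb X^N$, with empirical distribution $e_x=N^{-1}\sum_i\delta_{x_i}$. Put
$$d(x,x')=\sup_B|e_x(B)-e_{x'}(B)|.$$
This is the smallest fraction of the units of $x$ that must be altered to obtain a rearrangement of $x'$. A loss $L$, with an arbitrary measurable space $\mathbb A$ of actions, is called *stable* if it satisfies the following condition.

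**Condition 2.1.** The function $L:\mathbb X^N\times\mathbb A\to[0,1]$ is measurable, and $|L(x,a)-L(x',a)|\le d(x,x')$ for all $x,x'$ and $a$.

In particular, a stable loss depends on $x$ only through $e_x$.

Throughout, $\sigma$ is a uniform random permutation of $[N]$, and $I_1,I_2,\dots$ are independent and uniform on $[N]$. A decision rule $\phi$, possibly randomized, has the two risk functions
$$\rho^{\rm fin}(x,\phi)=\mathbb E\,L\big(x,\phi(x_{\sigma(1)},\dots,x_{\sigma(n)})\big),\qquad
\rho^{\rm iid}(x,\phi)=\mathbb E\,L\big(x,\phi(x_{I_1},\dots,x_{I_n})\big).$$
The parameter is the same in both models: it ranges over the distributions whose masses are multiples of $1/N$. Denote the minimax risks $\inf_\phi\sup_x\rho(x,\phi)$ by $R_n^{\rm fin}$ and $R_n^{\rm iid}$.

For an exchangeable vector $\xi=(\xi_1,\dots,\xi_N)$ with law $P$, denote the Bayes risks $\inf_\phi\int\rho(x,\phi)P(dx)$ by $r_n^{\rm fin}(P)$ and $r_n^{\rm iid}(P)$. The first concerns inference on $\tilde e_N=e_\xi$ from $\xi(n)=(\xi_1,\dots,\xi_n)$. The second concerns inference from the first $n$ terms of an infinite exchangeable sequence directed by $\tilde e_N$.

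We need two familiar facts. First, number the distinct values among $I_1,\dots,I_n$ in order of appearance, let $J_i$ be the number given to $I_i$, and set
$$\zeta(n)=(\xi_{J_1},\dots,\xi_{J_n}).\tag{2.1}$$
Given $\tilde e_N$, the coordinates of $\zeta(n)$ are independent with law $\tilde e_N$. So the finitary statistician can imitate the classical one, and
$$R_n^{\rm fin}\le R_n^{\rm iid},\qquad r_n^{\rm fin}(P)\le r_n^{\rm iid}(P).\tag{2.2}$$

Second, no design that inspects at most $n$ units, even adaptively, has maximum risk below $R_n^{\rm fin}$. Indeed, permuting the units at random beforehand does not increase the maximum risk, and it turns the inspected values into draws without replacement. See Blackwell and Girshick (1954) and Bar-Yossef et al. (2001).

**Example 2.1** (Species sampling). Let $x_i$ be the species of the $i$-th animal in a community, and let the species be classified by nested partitions into taxa. As Bassetti and Bissiri (2007, Example 5.1) remark, sampling without replacement amounts to marking the animals observed. Thus $R_n^{\rm iid}-R_n^{\rm fin}$ measures what marking is worth.

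The loss $|t(x)-a|$, $a\in[0,1]$, is stable when $t(x)$ is any of the following:

- the number of species, or of taxa of a given rank, divided by $N$;
- the total variation distance of $e_x$ from a reference distribution;
- the least fraction of animals that must be reclassified so that no taxon exceeds a prescribed capacity, the capacities being feasible.

The total variation loss for estimating $e_x$, or its ranked masses, is also stable.

## 3 Compensating the Hypergeometric Urn

A random map $F:[N]\to[N]$ is called *exchangeable* if $(F(1),\dots,F(N))$ is an exchangeable vector. It transforms $x$ into $x\circ F=(x_{F(1)},\dots,x_{F(N)})$. The transformation is blind: some units are overwritten by copies of others, without regard to their values. The fraction overwritten is $\Delta(F)=1-|F([N])|/N$, and
$$d(x,x\circ F)\le\Delta(F).\tag{3.1}$$

If $F(i)=I_i$ for every $i$, then draws without replacement from $x\circ F$ are independent draws from $x$. Raskhodnikova et al. (2009) use this device. It overwrites more than a third of a large population, however small $n$ is. The next theorem overwrites only $O(n)$ units. In exchange, the independent sample is deliberately given further repetitions.

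Put $c=n/(N+1)$ and $\lambda=c/(1-c)$, and define
$$\varepsilon=\begin{cases}(\mathrm e\lambda^2+16\lambda^4)/c&\text{if }c\le1/10,\\ 1/\mathrm e&\text{if }c>1/10.\end{cases}$$
In the first case $\varepsilon=c(\mathrm e+16\lambda^2)/(1-c)^2$. Hence
$$\varepsilon\le\frac{4n}N,\qquad \varepsilon\le\Big(\mathrm e+O\Big(\frac nN\Big)\Big)\frac nN.\tag{3.2}$$

**Theorem 3.1.** *For all $1\le n\le N$ there are an exchangeable random map $F:[N]\to[N]$ and a random map $G:[n]\to[n]$, with $G$ independent of $(I_i)$, such that $\mathbb E\Delta(F)\le\varepsilon$ and*
$$(F(1),\dots,F(n))\overset{d}{=}(I_{G(1)},\dots,I_{G(n)}).\tag{3.3}$$

The idea is as follows. A unit selected with probability $c$ contributes a count with generating function proportional to $1+\lambda z$. The even coefficients of $\log(1+\lambda z)$ are negative, which reflects the negative correlation of the urn. A negative binomial number of copies of the unit contributes a factor $(2-z)^{-\alpha}$, whose logarithm has positive coefficients of every positive order. For $\lambda\le1/2$, the small value $\alpha=4\lambda^2$ already makes the total count compound Poisson. Such counts arise by repeating independent draws.

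With this choice the copies follow a Pólya urn, so one of the two urn schemes of Bassetti and Bissiri (2007) compensates the other. It gives the asymptotic constant 4. To reach $\mathrm e$, we add most of the copies in batches of mean size $1/c$.

That a Bernoulli law can be a quotient of two compound Poisson laws is classical (see Lindner et al., 2018). So is the conditioning of independent counts on their sum (see Pitman, 2006, Chapter 1). The point here is that the compensating factor can be produced by altering few units of the population, with $n$ and $N$ kept exactly fixed.

## 4 Minimax Risks

For a rule $\phi$, define the randomized rule $\phi_G(y_1,\dots,y_n)=\phi(y_{G(1)},\dots,y_{G(n)})$. This modification depends neither on the loss nor on the sample space.

**Theorem 4.1.** *If Condition 2.1 holds, then, for every rule $\phi$ and every population $x$,*
$$\rho^{\rm iid}(x,\phi_G)\le\mathbb E\,\rho^{\rm fin}(x\circ F,\phi)+\varepsilon.\tag{4.1}$$
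*Consequently,*
$$0\le R_n^{\rm iid}-R_n^{\rm fin}\le\varepsilon\le\frac{4n}N.\tag{4.2}$$

Thus every minimax lower bound for a stable loss in the classical model holds, up to $4n/N$, for all sampling designs. In the problems of Example 2.1, the gain from marking tends to zero throughout the range $n=o(N)$.

The same argument applies to tests that tolerate a little contamination.

**Corollary 4.1.** *Let $H_0,H_1$ be sets of populations and let $\eta>0$. Suppose that a design inspecting at most $n$ units distinguishes the closed $\eta$-neighbourhoods of $H_0$ and $H_1$, for the distance $d$, with error probabilities at most $p$. Then $n$ independent draws distinguish $H_0$ from $H_1$ with error probabilities at most $p+4n/(N\eta)$.*

The constant $\mathrm e$ in (3.2) is optimal. It remains so when the classical statistician receives far more observations than the finitary one. For $m\ge n$, put
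$$\Gamma(n,m,N)=\sup\big(R_m^{\rm iid}-R_n^{\rm fin}\big),$$
the supremum being taken over all action spaces and stable losses.

**Theorem 4.2.** *Suppose that $\mathbb X$ has at least $N$ points, $n\le m$, $n\to\infty$ and $m/N\to0$. Then*
$$\Gamma(n,m,N)=(\mathrm e+o(1))\,\frac nN.$$

The discrepancy is therefore not a loss of effective sample size, and no finite population correction of $n$ removes it.

The value of the constant can be understood by counting ties. Independent sampling produces about $c^2/2$ false ties per unit. A batch of $y/c$ copies is seen exactly twice with probability about $y^2\mathrm e^{-y}/2$. The yield per copy is largest at $y=1$, where it equals $c/(2\mathrm e)$. It thus takes $\mathrm ec$ copies per unit to account for the false ties.

## 5 Bayes Risks and Posterior Expectations

A prior can exploit details of the population that a stable loss does not register. Blind overwriting limits the advantage that such details give to the finitary statistician. Given an exchangeable random map $F^*$, write $P^*$ for the law of $\xi\circ F^*$, where $\xi$ has law $P$ and is independent of $F^*$.

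**Theorem 5.1.** *Let $0<\eta\le1$. There is an exchangeable random map $F^*$, whose law depends only on $(n,N,\eta)$, such that $\mathbb E\Delta(F^*)\le\eta$ and the following hold for every exchangeable law $P$ on $\mathbb X^N$.*

(i) *For every stable loss,*
$$0\le r_n^{\rm iid}(P^*)-r_n^{\rm fin}(P^*)\le\frac{6n}{N\eta}.$$

(ii) *Let $\xi$ have law $P^*$ and define $\zeta(n)$ by (2.1). For every measurable $t:\mathbb X^N\to[0,1]$ with $|t(x)-t(x')|\le d(x,x')$,*
$$\mathbb E\Big(\mathbb E[t(\xi)\mid\xi(n)]-\mathbb E[t(\xi)\mid\zeta(n)]\Big)^2\le\frac{12n}{N\eta}.$$

Take $\eta=\sqrt{n/N}$. Then the perturbation and both errors vanish with the sampling fraction. No extendibility of $P$ is assumed.

The next result shows that, for $\sqrt N\ll n\ll N$, the trade-off in (i) has the right order and stability cannot be dropped.

**Proposition 5.1.** *Suppose that $\mathbb X$ is infinite, $n/N\to0$ and $n^2/N\to\infty$.*

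(i) *There is an absolute constant $c_0>0$ with the following property for all large $N$. If $0<\eta\le1/24$ and $F^*$ is any exchangeable random map with $\mathbb E\Delta(F^*)\le\eta$, then some exchangeable law $P$ and some stable loss satisfy*
$$r_n^{\rm iid}(P^*)-r_n^{\rm fin}(P^*)\ge c_0\min\Big\{1,\frac n{N\eta}\Big\}.$$

(ii) *There are losses with values in $\{0,1\}$, depending on $x$ only through $e_x$, for which $R_n^{\rm fin}=0$ and $R_n^{\rm iid}\to1$.*

Taking $F^*=\sigma$ and $\eta\le n/N$ in (i) shows that, for an unperturbed prior, the two Bayes risks can stay a fixed distance apart.

## 6 Concluding Remarks and Future Work

For minimax inference under stable losses, a small sampling fraction justifies the classical model on every sample space. The condition $n=o(\sqrt N)$ is needed for uniformity over all bounded losses, or over all unperturbed priors.

Since $F$ and $G$ act on indices only, the proof of Theorem 4.1 also applies to relational data, such as a network observed on sampled vertices. There the loss should be invariant under relabelling and should change by at most $1/N$ when the entries involving one unit are altered.

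Two questions are left open. One is the limit of $\Gamma(n,n,N)$ at a fixed positive sampling fraction. The other is its exact order when $\mathbb X$ has far fewer than $N$ points.

## Appendix

**Proof of Theorem 3.1.** If $c>1/10$, take $F(i)=I_i$ and let $G$ be the identity. Then $\mathbb E\Delta(F)=(1-1/N)^N\le1/\mathrm e$. From now on assume $c\le1/10$, so that $\lambda\le1/9$.

*Construction of $F$.* Put $\beta=\mathrm e\lambda^2$ and $\alpha=16\lambda^4$. Let $D_1,\dots,D_N$ be independent with generating function
$$h(s)=\exp\big\{\beta(\mathrm e^{(s-1)/c}-1)\big\}\Big(1+\frac{1-s}c\Big)^{-\alpha}.$$
Each $D_a$ is the sum of a Poisson$(\beta)$ number of Poisson$(1/c)$ variables and an independent negative binomial variable. Its mean is $(\beta+\alpha)/c=\varepsilon$.

Form an urn that contains, for each $a\in[N]$, one *original* ball and $D_a$ *copies*, all numbered $a$. Select each ball independently with probability $c$, and let $\Omega_n$ be the event that exactly $n$ balls are selected.

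Condition on $\Omega_n$. List the selected balls in uniform random order, and then the other balls in uniform random order. Given the urn, the selected set is a uniform $n$-subset, so the list is a uniform ordering of the whole urn. It has at least $N$ entries. For $i\le N$, let $F(i)$ be the number on the $i$-th ball. Then $F$ is exchangeable.

*The identity (3.3).* Before conditioning, let $X_a$ count the selected balls numbered $a$. The $X_a$ are independent, with generating function
$$(1-c+cz)\,h(1-c+cz)=\frac{1+\lambda z}{1+\lambda}\,\exp\big\{\beta(\mathrm e^{z-1}-1)\big\}\,(2-z)^{-\alpha}.$$
Expanding the logarithm of each factor, we can write this as $\exp\{\sum_{r\ge1}\nu_r(z^r-1)\}$, where
$$\nu_r=\frac{(-1)^{r-1}\lambda^r}r+\frac{\lambda^2}{r!}+\frac{(2\lambda)^4}{r\,2^r}.$$
Every $\nu_r$ is nonnegative. For odd $r$ this is clear. For $r=2$ the first two terms cancel. For even $r\ge4$ the third term dominates the first, since $2\lambda\le1$. Also $\sum_r r\nu_r<\infty$.

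By Poisson splitting, a vector with the law of $(X_1,\dots,X_N)$ is therefore obtained as follows. Independently for each $r$, create a Poisson$(N\nu_r)$ number of groups with $r$ members. Give each group an independent uniform number from $[N]$. For each $a$, count the members of the groups numbered $a$.

In this description, $\Omega_n$ says that there are $n$ members in all, and so it involves only the sizes of the groups. Given $\Omega_n$, there are at most $n$ groups, and their numbers may be taken to be $I_1,I_2,\dots$, independent of the sizes. Put the $n$ members in uniform random order and let $G(i)$ be the index of the group of the $i$-th member. Both sides of (3.3) are now uniform orderings of a multiset whose counts have the conditional law of $(X_a)$ given $\Omega_n$. This proves (3.3).

*The fraction overwritten.* Before conditioning, let $B$ and $C$ count the selected originals and the selected copies. They are independent, $B$ is binomial$(N,c)$, and $\mathbb EC=Nc\varepsilon\le n\varepsilon$.

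Since $(N+1)c=n$, the probabilities $\mathbb P(B=i)$ are nondecreasing for $i\le n$. Hence $\psi(j)=\mathbb P(B=n-j)$ is nonincreasing for $j\ge0$, so $\operatorname{Cov}(C,\psi(C))\le0$ and
$$\mathbb E[C\mid\Omega_n]=\frac{\mathbb E[C\psi(C)]}{\mathbb E\psi(C)}\le\mathbb EC\le n\varepsilon.$$
Given $\Omega_n$, each of the first $N$ positions of the list holds a copy with the same probability. This probability equals $\mathbb E[C\mid\Omega_n]/n$, which is at most $\varepsilon$. The originals carry distinct numbers, so $N\Delta(F)$ is at most the number of copies in those positions. Thus $\mathbb E\Delta(F)\le\varepsilon$. $\square$

**Proof of Theorem 4.1.** By (3.3), Condition 2.1 and (3.1),
$$\begin{aligned}\rho^{\rm iid}(x,\phi_G)&=\mathbb E\,L\big(x,\phi(x_{F(1)},\dots,x_{F(n)})\big)\\&\le\mathbb E\,L\big(x\circ F,\phi(x_{F(1)},\dots,x_{F(n)})\big)+\varepsilon.\end{aligned}$$
For $\sigma$ independent of $F$, the maps $F$ and $F\circ\sigma$ have the same law. Since $L$ is symmetric in the population, the last expectation equals $\mathbb E\rho^{\rm fin}(x\circ F,\phi)$. This proves (4.1). Take the supremum over $x$ and the infimum over $\phi$. With (2.2) and (3.2), this gives (4.2). $\square$

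**Proof of Corollary 4.1.** The two neighbourhoods are invariant under permutations. As in Section 2, we may therefore assume that the test is a rule $\phi$ based on $n$ draws without replacement. Let $x\in H_0\cup H_1$. By (3.3), the answer of $\phi_G$ on independent draws from $x$ has the law of the answer of $\phi$ on draws without replacement from $x\circ F$. By (3.1) and Markov's inequality, $d(x,x\circ F)>\eta$ with probability at most $\varepsilon/\eta$. $\square$

**Proof of Theorem 4.2.** The upper bound follows from $R_m^{\rm iid}\le R_n^{\rm iid}$, (4.2) and (3.2).

For the lower bound, fix an integer $v\ge10$ and put $q=n/N$. Constants and error terms below may depend on $v$. We shall construct a stable loss with
$$R_m^{\rm iid}\ge\frac12-o(q),\qquad R_n^{\rm fin}\le\frac12-\Big(1-\frac9v-o(1)\Big)\mathrm e\,q.\tag{A.1}$$
Since $v$ is arbitrary, this suffices.

*Step 1: a prior on abundances.* Let $\pi$ be the law on $\{1,v,2v\}$ with masses proportional to
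$$\omega_1=1,\qquad\omega_v=\frac{2(1-1/v)}{v^2},\qquad\omega_{2v}=\frac1{4v^2}.$$
Set $w(1)=w(2v)=1$ and $w(v)=-1$. For every integer $j\ge0$ we have $2v^{j-2}\le1+(2v)^{j-2}$, and hence
$$\omega_vv^j\le(1-1/v)\big(\omega_1+\omega_{2v}(2v)^j\big).\tag{A.2}$$
Direct calculation gives
$$1\le\sum_i\omega_i\le1+\frac3{v^2},\qquad\sum_i\omega_i\,i\le1+\frac5{2v},\qquad\sum_i\omega_iw(i)\,i(i-1)\le-1+\frac4v.$$

Let $k=\lfloor(1-3/v)N\rfloor$. Let $\mathcal U$ be the set of $u\in\{1,v,2v\}^k$ such that
$$\sum_au_a\le\Big(1-\frac1{4v}\Big)N,\qquad\sum_aw(u_a)u_a(u_a-1)\le-\Big(1-\frac8v\Big)N.\tag{A.3}$$
Under $\pi^k$, the means of these two sums are at most $(1-1/(2v))N$ and $-(1-7/v)N+O(1)$. By Hoeffding's inequality, $\pi^k(\mathcal U^c)$ is exponentially small in $N$. Let $\Pi$ be $\pi^k$ conditioned on $\mathcal U$.

Regard $\{0,1,\dots,k\}$ as a subset of $\mathbb X$. Identify $u\in\mathcal U$ with a population having $u_a$ units of value $a\in[k]$, the other units having value 0. Let $p_u(j)$ be the probability that $m$ independent draws from $u$ give the counts $j=(j_0,\dots,j_k)$. Writing $y^-=\max(-y,0)$, we claim that
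$$\sum_{a=1}^k\sum_j\Big(\int w(u_a)p_u(j)\,\Pi(du)\Big)^-\quad\text{is exponentially small in }N.\tag{A.4}$$

Fix $a$. Call $(u_b)_{b\ne a}$ *good* if all three of its completions belong to $\mathcal U$. The $\Pi$-probability that it is not good is $O(\pi^k(\mathcal U^c))$. If it is good, then $M=N-\sum_{b\ne a}u_b\ge N/(4v)$. The conditional mean of $w(u_a)p_u(j)$ is then a positive multiple of
$$\sum_{i\in\{1,v,2v\}}\omega_i\,w(i)\,i^{j_a}(1-i/M)^{j_0}.$$
The factors $(1-i/M)^{j_0}$ lie between $1-8v^2m/N$ and 1. For large $N$ they are therefore at least $1-1/v$, and the sum is nonnegative by (A.2). Only the configurations that are not good can contribute to the negative part. Since $\sum_jp_u(j)=1$, (A.4) follows.

*Step 2: separating the populations.* We thin the prior by a random coding argument of the kind used by Wyner (1975). By Hoeffding's inequality, there are constants $\delta\in(0,1/8)$ and $\theta>0$ such that two independent vectors with law $\Pi$ differ in at least $16\delta N$ coordinates, except with probability $O(\mathrm e^{-\theta N})$.

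Draw $H=\lfloor\mathrm e^{\theta N/3}\rfloor$ independent vectors from $\Pi$. Let $\mathcal C$ be the set they form and $\widehat\Pi$ their empirical law. With probability tending to one, their mutual distances $d$ are all at least $8\delta$.

Replacing $\Pi$ by $\widehat\Pi$ changes each integral in (A.4) by at most $H^{-1/2}$ in expected absolute value. The number of these integrals is $k\binom{m+k}m=\mathrm e^{o(N)}$, because $m=o(N)$. By Markov's inequality, we can thus fix a set $\mathcal C$ whose mutual distances are at least $8\delta$ and for which (A.4) holds with $\widehat\Pi$ in place of $\Pi$.

*Step 3: the loss and the classical risk.* Put $\gamma=2\mathrm e(1-1/v)$. The actions are the sets $S\subset[k]$ with $|S|\le\delta n/\gamma$. Define
$$W(u,S)=\frac\gamma n\sum_{a\in S}w(u_a),\qquad L(x,S)=\frac12+\max\Big\{-3\delta,\ \max_{u\in\mathcal C}\big[W(u,S)-d(x,u)\big]\Big\}.$$
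Since $|W|\le\delta$, this loss takes values in $[0,1]$, and it is stable. By the separation of $\mathcal C$,
$$L(x,S)=\frac12+W(u,S)-d(x,u)\quad\text{if }u\in\mathcal C\text{ and }d(x,u)\le2\delta.\tag{A.5}$$
If there is no such $u$, then $L(x,S)\le1/2-\delta$.

Consider any rule based on $m$ independent draws. Let $\phi_a(j)\in[0,1]$ be the conditional probability that it includes $a$ in $S$, given the counts $j$. By sufficiency this does not depend on $u$. The average risk of the rule under $\widehat\Pi$ is
$$\frac12+\frac\gamma n\sum_{a,j}\phi_a(j)\int w(u_a)p_u(j)\,\widehat\Pi(du).$$
Step 2 now gives the first inequality in (A.1).

*Step 4: the finitary risk.* Let $S_0$ be the set of values in $[k]$ observed exactly twice in $n$ draws without replacement. Our rule chooses $S=S_0$ if $|S_0|\le\delta n/\gamma$, and $S=\emptyset$ otherwise. Since $q\to0$, it is enough to bound its risk at populations $x$ with $\tau:=d(x,u)\le2\delta$ for some $u\in\mathcal C$. All error terms below are uniform in such $x$.

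Let $g(i)$ be the probability that a value carried by $i$ units is observed exactly twice. Then $g(0)=g(1)=0$ and, for $i\ge2$,
$$g(i)=\binom n2\frac{i(i-1)}{N(N-1)}\prod_{l=0}^{n-3}\Big(1-\frac{i-2}{N-2-l}\Big)\le\frac{q^2i^2}2\,\mathrm e^{-(i-2)(n-2)/N}.$$
For fixed $i$, it follows that $g(i)=(1+o(1))q^2i(i-1)/2$. Since $y\mathrm e^{-y}\le1/\mathrm e$, it also follows that
$$g(i)\le(1+o(1))\frac{qi}{2\mathrm e}\quad\text{uniformly in }i.\tag{A.6}$$

Let $u'_a$ be the number of units of $x$ with value $a\in[k]$. Call $a$ *altered* if $u'_a\ne u_a$. We have $\sum_a(u'_a-u_a)^+\le\tau N$. At most $2\tau N$ values are altered, and they are carried by at most $5v\tau N$ units of $x$. Put
$$S_+=\{a\in S_0:w(u_a)=1\},\qquad S_-=\{a\in S_0:u_a=u'_a=v\}.$$
Then
$$\sum_{a\in S}w(u_a)\le|S_+|-|S_-|+|S_-|\,\mathbf 1\{|S_0|>\delta n/\gamma\}\tag{A.7}$$
and
$$\mathbb E|S_+|-\mathbb E|S_-|\le\sum_aw(u_a)g(u_a)+\sum_{a\text{ altered}}\big[g(v)+g(u'_a)\big].\tag{A.8}$$

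By (A.3), the first sum in (A.8) is at most $-(1-8/v-o(1))nq/2$.

In the second sum, $g(v)=o(q)$. If $u'_a\le q^{-1/3}$, then $g(u'_a)\le q^{4/3}=o(q)$. If $u'_a>q^{-1/3}$, then $u'_a=(1+o(1))(u'_a-u_a)$, and we apply (A.6). Hence the second sum is at most $(1+o(1))n\tau/(2\mathrm e)$.

It remains to bound the last term of (A.7). Fix $a$ with $u_a=u'_a=v$ and condition on $a\in S_0$. The other $n-2$ observations are drawn without replacement from $N-v$ units. The expected number of pairs among them that share an unaltered value in $[k]$ is $O(nq)$. The expected number of them with an altered value is $O(n\tau)$. So the conditional mean of $|S_0|$ is $1+O(nq+n\tau)$. By Markov's inequality, the last term of (A.7) has expectation at most
$$k\,g(v)\,O(1/n+q+\tau)=o(nq)+o(n\tau).$$

Multiply these three bounds by $\gamma/n$ and use (A.5). The risk at $x$ is at most
$$\frac12-\tau-\Big(1-\frac9v-o(1)\Big)\mathrm e\,q+\Big(1-\frac1v+o(1)\Big)\tau.$$
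For large $N$ the total coefficient of $\tau$ is negative. This proves the second inequality in (A.1). $\square$

**Proof of Theorem 5.1.** Let $TP$ be the law of $\xi\circ F$, where $\xi$ has law $P$ and is independent of the map $F$ of Theorem 3.1. The operator $T$ is linear and preserves exchangeability. Integrating (4.1) and minimizing over $\phi$ gives
$$r_n^{\rm iid}(P)\le r_n^{\rm fin}(TP)+\varepsilon.\tag{A.9}$$

Put $K=\lfloor2\eta/\varepsilon\rfloor+1$. Take $\sigma$, copies $F_1,F_2,\dots$ of $F$, and a variable $U$ uniform on $\{0,\dots,K-1\}$, all independent. The map
$$F^*=\sigma\circ F_1\circ\dots\circ F_U$$
is exchangeable. Since $\Delta$ is subadditive under composition, $\mathbb E\Delta(F^*)\le(K-1)\varepsilon/2\le\eta$.

We have $P^*=K^{-1}\sum_{i<K}T^iP$, so that $TP^*-P^*=(T^KP-P)/K$. As the loss lies in $[0,1]$, this implies $r_n^{\rm fin}(TP^*)\le r_n^{\rm fin}(P^*)+1/K$. Applying (A.9) to $P^*$, we obtain
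$$r_n^{\rm iid}(P^*)-r_n^{\rm fin}(P^*)\le\varepsilon+\frac{\varepsilon}{2\eta}\le\frac{6n}{N\eta}.$$
Together with (2.2), this proves (i).

For (ii), use the stable loss $(t(x)-a)^2/2$, with $a\in[0,1]$. The indices in (2.1) are independent of $\xi$, so $\mathbb E[t(\xi)\mid\xi(n),\zeta(n)]=\mathbb E[t(\xi)\mid\xi(n)]$. By orthogonality of conditional expectations, the left side of (ii) is twice the difference of the Bayes risks. $\square$

**Proof of Proposition 5.1.** We use the interpolation scheme of Shamir (1979). Take a finite field $\mathbb F$ with at least $N$ elements. Regard $[N]$ as a subset of $\mathbb F$, and $[N]\times\mathbb F$ as a subset of $\mathbb X$. For a polynomial $Q$ over $\mathbb F$ of degree less than $\ell\le n$, put $x^Q=((a,Q(a)))_{a\in[N]}$. Any $\ell$ distinct values of this population determine $Q$. If $Q$ is uniform and fewer than $\ell$ distinct values are seen, every guess is wrong with conditional probability at least $1-1/N$.

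Let $M$ be the number of distinct values among $I_1,\dots,I_n$. Let $Y$ be the number of pairs $i<j$ with $I_i=I_j$. Then $n-M\le Y$, both variables have mean $(1+o(1))n^2/(2N)$, and $\operatorname{Var}Y\le\mathbb EY$. Hence $(n-M)/(n^2/2N)\to1$ in probability. With $b=\lfloor n^2/(4N)\rfloor$, it follows that
$$\mathbb P(M\le n-b)\to1.\tag{A.10}$$

For (ii), take $\ell=n$ and let the actions be the polynomials of degree less than $n$. Let the loss be 1 when $x$ is a rearrangement of some $x^Q$ and the action differs from $Q$, and let it be 0 otherwise. Then $R_n^{\rm fin}=0$, while $R_n^{\rm iid}\ge(1-1/N)\mathbb P(M<n)\to1$.

For (i), put $A_i=|F^*([i])|$. By exchangeability, the probabilities $\mathbb P(A_i=A_{i-1})$ are nondecreasing in $i$. Their sum over $i\le N$ is at most $\eta N$. Since $n\le N/2$ for large $N$, they are at most $2\eta$ for $i\le n$. By Markov's inequality, the event
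$$E=\{A_n\ge n-8\eta n,\quad A_n-A_{n-b}\ge b/2,\quad A_N\ge N/2\}$$
has probability at least $1-1/4-4\eta-2\eta\ge1/2$.

On $E$, at least $b/2$ integers $\ell$ satisfy $A_{n-b}<\ell\le A_n$, and they all lie in $(n-8\eta n-b,\,n]$. So there is a fixed $\ell\in[n]$ with
$$\mathbb P\big(E\cap\{A_{n-b}<\ell\le A_n\}\big)\ge\frac b{4(8\eta n+b+1)}.\tag{A.11}$$

Let $Q$ be uniform among the polynomials of degree less than $\ell$, and let $P$ be the law of $x^Q\circ\sigma$. Take these polynomials as actions, with the stable loss $L(x,Q')=d(x,x^{Q'})$. At the population $x^Q\circ\sigma\circ F^*$, the action $Q$ has loss $1-A_N/N$. Every other action has loss at least $1-\min(A_N,n)/N$.

Given any classical rule, define a finitary rule as follows. If at least $\ell$ distinct values are observed, it recovers $Q$. Otherwise it applies the classical rule to the sample (2.1). Under the coupling (2.1), its loss never exceeds that of the classical rule.

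Now suppose that the events in (A.10) and (A.11) both occur. The finitary rule recovers $Q$, whereas the classical rule sees only $A_M\le A_{n-b}<\ell$ distinct values. The conditional expected gain is then at least $(1-1/N)(1/2-n/N)$. The two events are independent, so
$$r_n^{\rm iid}(P^*)-r_n^{\rm fin}(P^*)\ge\Big(\frac12-o(1)\Big)\frac b{4(8\eta n+b+1)}.$$
Since $b\sim n^2/(4N)\to\infty$, this proves (i). $\square$

## References

Bar-Yossef, Z., Kumar, R. and Sivakumar, D. (2001). Sampling algorithms: lower bounds and applications. In *Proceedings of the 33rd ACM Symposium on Theory of Computing*, 266–275.

Bassetti, F. (2011). Quantitative comparisons between finitary posterior distributions and Bayesian posterior distributions. *J. Statist. Plann. Inference*, **141**, 787–799. arXiv:0807.1201.

Bassetti, F. and Bissiri, P.G. (2007). Finitary Bayesian statistical inference through partitions tree distributions. *Sankhyā*, **69**, 808–841.

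Blackwell, D. and Girshick, M.A. (1954). *Theory of Games and Statistical Decisions*. Wiley, New York.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.*, **8**, 745–764.

Gavalakis, L., Johnson, O. and Kontoyiannis, I. (2024). Finite de Finetti bounds in relative entropy. arXiv:2407.12921.

Johnson, O., Gavalakis, L. and Kontoyiannis, I. (2024). Relative entropy bounds for sampling with and without replacement. arXiv:2404.06632.

Lindner, A., Pan, L. and Sato, K. (2018). On quasi-infinitely divisible distributions. *Trans. Amer. Math. Soc.*, **370**, 8483–8520.

Ouimet, F. (2022). On the Le Cam distance between multivariate hypergeometric and multivariate normal experiments. *Results Math.*, **77**. arXiv:2107.11565.

Pitman, J. (2006). *Combinatorial Stochastic Processes*. Lecture Notes in Mathematics **1875**. Springer, Berlin.

Raj, D. and Khamis, S.H. (1958). Some remarks on sampling with replacement. *Ann. Math. Statist.*, **29**, 550–557.

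Raskhodnikova, S., Ron, D., Shpilka, A. and Smith, A. (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, **39**, 813–842.

Shamir, A. (1979). How to share a secret. *Comm. ACM*, **22**, 612–613.

Stam, A.J. (1978). Distance between sampling with and without replacement. *Statist. Neerlandica*, **32**, 81–91.

Wu, Y. and Yang, P. (2018). Sample complexity of the distinct elements problem. *Math. Stat. Learn.*, **1**, 37–72.

Wyner, A.D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, **21**, 163–179.
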